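# Smoothness Determines How Much Information an Efficient Inference Network Can Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian experimental design maximizes a lower bound on the expected information gain (EIG) jointly over a design and an inference network. We prove that, for smooth simulators, a network of polynomial cost captures a near-linear share of the EIG, whether or not posterior inference is tractable. For a Gaussian prior and any forward map with $s$ square-integrable derivatives, we construct a network with two scalar parameters that queries the map and its derivatives at a number of points depending only on $s$. Its Barber–Agakov bound, plus one nat, is within a factor $1+K_s^{1/s}$ of the EIG up to logarithms, where $K_s$ is the mean squared norm of the $s$th derivative. For polynomial maps only the logarithms remain. No log-concavity, identifiability or small-noise assumption is made. The same factor bounds the suboptimality of the jointly optimized design. Conversely, any method that makes polynomially many queries must lose a factor $K_s^{1/(s+1)}$, up to a logarithm.

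## 1 INTRODUCTION

An experiment on a high-dimensional system can yield thousands of nats of information. Choosing between such experiments is difficult, because the natural way to measure what each would teach us is to solve its inference problem.

Bayesian optimal experimental design (BOED) ranks designs $\xi$ by their expected information gain $I(\xi)$ (Lindley, 1956). Foster et al. (2020) made this practical for large design spaces by maximizing a variational lower bound on $I(\xi)$ over the design and an inference network together. Their adaptive contrastive estimation (ACE) bound is tight when the network equals the posterior, or in the limit of many contrastive samples.

Neither condition can be relied on at scale. Using $L$ contrastive samples adds at most $\log(L+1)$ nats. Accurate posterior inference is believed to be intractable already for cubic models such as tensor PCA (Richard and Montanari, 2014). This leaves open a basic question about the method. Could every affordable network capture only logarithmically many nats of a highly informative experiment? If so, the jointly optimized design could be almost worthless.

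We show that smoothness of the simulator rules this out. We introduce *guess-and-linearize* (GL) networks, which linearize the simulator at a random point, make a blind guess at the linearization error, and solve the resulting Gaussian problem. Our main tool is an explicit code which shows that the guess costs few nats at a suitably chosen scale. In dimension $n$, at polynomial signal-to-noise ratio, GL networks capture a $1/\mathrm{polylog}(n)$ share of the EIG of every polynomial model of fixed degree, up to one nat. For analytic models such as sums of sigmoidal units with bounded input weights, the share is $n^{-o(1)}$.

We also prove a lower bound that matches the dependence on smoothness up to one derivative. It applies to every inference network and every design procedure that accesses the simulator through queries. To our knowledge, these are the first such results for general smooth models. They are worst-case and asymptotic: our constants are large, and we do not propose GL networks as a practical substitute for trained ones.

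## 2 BACKGROUND

### 2.1 The model

Write $\gamma$ for the standard Gaussian density in any dimension. The latent variable is $\theta\sim\gamma$ on $\mathbb R^n$. The outcome $y\in\mathbb R^m$ has a likelihood $p(y|\theta,\xi)$ such that, for a *forward map* $f_\xi$ and a constant $\beta\ge\frac12$,

$$
\mathbb E[y|\theta]=f_\xi(\theta),\qquad \mathrm{Cov}(y|\theta)\preceq \mathrm{Id},\qquad \mathrm{KL}\big(p(\cdot|\theta,\xi)\,\|\,p(\cdot|\theta',\xi)\big)\le\beta\|f_\xi(\theta)-f_\xi(\theta')\|^2. \tag{1}
$$

Additive standard Gaussian noise satisfies (1) with $\beta=\frac12$. Independent binary outcomes with probabilities in $[\epsilon,1-\epsilon]$ satisfy it with $\beta=2/\epsilon$. A prior that is a smooth image of a Gaussian can be absorbed into $f_\xi$. The EIG is the mutual information $I(\xi)=\mathrm{MI}_\xi(\theta;y)$. We drop $\xi$ when it is fixed.

All norms are Euclidean or Frobenius. We measure smoothness by

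$$
K_j(f)\triangleq\mathbb E_{\theta\sim\gamma}\|\nabla^j f(\theta)\|^2 .
$$

We call $f$ *$s$-smooth* if it is $C^s$ and $K_0(f),\dots,K_s(f)$ are finite. A polynomial of degree less than $s$ has $K_s=0$.

### 2.2 Variational bounds

An inference network $q_\phi(\theta|y)$ gives the lower bound of Barber and Agakov (2003),

$$
I_{BA}(\xi,\phi)\triangleq\mathbb E\log\frac{q_\phi(\theta|y)}{\gamma(\theta)}=I(\xi)-\mathbb E\,\mathrm{KL}\big(p(\theta|y,\xi)\,\|\,q_\phi(\theta|y)\big). \tag{2}
$$

Its supremum over a restricted class of networks is a form of *usable information* (Xu et al., 2020).

The ACE bound adds $L$ samples from $q_\phi$, and satisfies

$$
I_{BA}\le I_{ACE}\le\min\{I,\ I_{BA}+\log(L+1)\}. \tag{3}
$$

The logarithmic term comes from dropping the contrastive samples from the ACE denominator; see also Brekelmans et al. (2022). The other inequalities follow from Theorem 1 of Foster et al. (2020). Their Theorem 3 bounds the loss from joint optimization by $(C-1)/(L+1)$, but by Jensen's inequality their $C$ is at least exponential in the smallest achievable gap in (2). More generally, McAllester and Stratos (2020) showed that distribution-free, high-confidence lower bounds from $T$ samples cannot exceed $O(\log T)$.

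### 2.3 Other uses of derivatives

Laplace approximations to the EIG (Long et al., 2013), and lower bounds built from them (Gruhlke et al., 2025), are justified in small-noise or large-data limits. Chen et al. (2024) and Doumbouya et al. (2026) derive non-asymptotic gradient-based bounds on information gain. Our question is whether an efficient *sampler* can realize the information in the worst case.

We borrow several ideas. Auxiliary variables in variational bounds go back to Agakov and Barber (2004). Restricting a polynomial to a random Gaussian circle is the method of Kane (2009), and interpolation along that circle is the Maurey–Pisier argument (Pisier, 1986). Dvir et al. (2011) used directional derivatives to estimate the entropy of quadratic maps over finite fields.

## 3 GUESS-AND-LINEARIZE NETWORKS

For a matrix $M$ and a map $g$, let

$$
\Lambda(M)\triangleq\tfrac12\log\det(\mathrm{Id}+M^\top M),\qquad D(g)\triangleq\mathbb E_{x\sim\gamma}\,\Lambda(\nabla g(x)).
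$$

The quantity $D$ is a Bayesian D-optimality criterion. We use it to account for both the gain and the cost of our network.

### 3.1 Linearizing at a random point

The variational parameters are $\phi=(\eta,\rho)\in[0,1]^2$. For independent $a,b,w\sim\gamma$, write the latent variable as

$$
\theta=\sqrt{1-\eta^2}\,a+\eta\big(\sqrt{1-\rho^2}\,b+\rho w\big). \tag{4}
$$

The network will draw $a$ and $b$ from the prior and use the data only to infer $w$. Define

$$
F_a(x)\triangleq f\big(\sqrt{1-\eta^2}\,a+\eta x\big),\qquad M\triangleq\rho\nabla F_a(b),\qquad g_{a,b}(w)\triangleq f(\theta)-Mw. \tag{5}
$$

The scale $\eta$ makes $F_a$ nearly polynomial. The scale $\rho$ makes the variation of the remainder $g_{a,b}$ small relative to the linear term $Mw$.

The remainder can still be far larger than the observation noise, because a few directions may be much more sensitive than the rest. Shrinking $\rho$ until the remainder is negligible would discard the information in all the other directions. We therefore guess the remainder, and pay for the guess in log-probability.

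### 3.2 Guessing the remainder

We need a short randomized description $u$ of a value $g(w)$. Write $\partial_vg(x)=\nabla g(x)v$. For $d\ge1$ and $j=0,\dots,2d$, let

$$
t_j=\frac{2\pi j}{2d+1},\qquad \ell_j(t)=\frac1{2d+1}\sum_{k=-d}^d\cos k(t-t_j),\qquad c_j=\int_0^{\pi/2}\ell_j(t)\,dt .
$$

The encoder $\mathrm{Enc}_d(g,w)$ is defined recursively.

1. Draw $u_0\sim\gamma$. If $d=0$, return $u_0$.
2. For each $j$, set $x_j=u_0\cos t_j+w\sin t_j$ and $v_j=-u_0\sin t_j+w\cos t_j$. Set $M_j=\nabla g(x_j)$ and $R_j=M_j^\top M_j(\mathrm{Id}+M_j^\top M_j)^{-1}$.
3. For each $j$, draw $v_j'\sim\mathcal N(R_jv_j,\ \mathrm{Id}-R_j^2)$ and then $u^{(j)}\sim\mathrm{Enc}_{d-1}(\partial_{v_j'}g,\ x_j)$.
4. Return $u=\big(u_0,(v_j',u^{(j)})_{j=0}^{2d}\big)$.

The decoder does not see $w$. It is given by $\mathrm{Dec}_0(g,u)=g(u_0)$ and

$$
\mathrm{Dec}_d(g,u)=g(u_0)+\sum_{j=0}^{2d}c_j\,\mathrm{Dec}_{d-1}\big(\partial_{v_j'}g,\ u^{(j)}\big).
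$$

The density $r_g(u|w)$ of the encoder is an explicit product of Gaussian densities. With $w\sim\gamma$, put

$$
\mathrm{Rate}_d(g)\triangleq\mathbb E\log\frac{r_g(u|w)}{\gamma(u)}\ge0,\qquad \mathrm{Err}_d(g)\triangleq\mathbb E\|g(w)-\mathrm{Dec}_d(g,u)\|^2 .
$$

**Theorem 1.** *There are constants $1\le\alpha_d\le(d+2)^{O(d+1)}$ such that every $(d+1)$-smooth map $g$, in any dimensions, satisfies*

$$
\mathrm{Rate}_d(g)+\mathrm{Err}_d(g)\le\alpha_d\big(D(g)+K_{d+1}(g)\big).
$$

The proof is in Appendix A.

### 3.3 The GL bound

Fix $s\ge2$, and let $d=s-1$ and $S=(\mathrm{Id}+M^\top M)^{-1}$. Given $y$, the **GL network** draws $a,b,u$ as independent standard Gaussians. It then draws

$$
w\sim\mathcal N(\mu,S),\qquad \mu\triangleq SM^\top\big(y-\mathrm{Dec}_d(g_{a,b},u)\big),
$$

and returns $\theta$ from (4). Its **GL bound** is

$$
I_{GL}(\xi,\phi)\triangleq\mathbb E\left[\log\frac{\mathcal N(w;\mu,S)}{\gamma(w)}-\log\frac{r_{g_{a,b}}(u|w)}{\gamma(u)}\right], \tag{6}
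$$

where the expectation is over $a,b,w\sim\gamma$, $u\sim r_{g_{a,b}}(\cdot|w)$ and $y\sim p(y|\theta,\xi)$.

This is exactly the Barber–Agakov bound for the extended latent variable $(a,b,w,u)$. It contains no nested expectation, so it fits the stochastic gradient scheme of Foster et al. (2020). Sampling the network, or evaluating the integrand, uses derivatives of $f$ of order less than $s$ at $s^{O(s)}$ points, with polynomial-time linear algebra at each.

The same code gives a non-nested upper bound. For an integer $N\ge1$, take $\eta=N^{-1/2}$ in (5) and set

$$
I_{UB}(\xi,N)\triangleq N\,\mathbb E_a\big[\mathrm{Rate}_d(F_a)+2\beta\,\mathrm{Err}_d(F_a)\big].
$$

Our main result shows that the two bounds cannot be far apart.

**Theorem 2.** *Let $s\ge2$, and let the model satisfy (1) with $f$ being $s$-smooth. Write $K_j=K_j(f)$ and $B=\sup_\phi I_{GL}(\xi,\phi)$. There are constants $C_s\le s^{O(s)}$, $\kappa_s=O(s\log s)$ and $C_s'$, depending only on $s$, such that the following hold.*

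1. *The GL network satisfies $I_{GL}\le I_{BA}\le I$, and $B\ge0$.*
2. *For every $\phi=(\eta,\rho)$,*
$$
I_{GL}\ge\tfrac12D(\eta\rho f)-C_s\big(D(\eta\rho^2f)+\eta^{2s}K_s\big).
$$
3. *For $N=\max\{1,\lceil K_s^{1/s}\rceil\}$,*
$$
B\le I\le I_{UB}\le G\,(1+B),\qquad G\triangleq\beta\,\big(1+K_s^{1/s}\big)\big(2\log_2(2+K_1)\big)^{\kappa_s}.
$$
4. *If $f$ is a polynomial of degree less than $s$ and $I>0$, then*
$$
B\ge\frac{I}{C_s'\,\beta\,\log^{\kappa_s}(e+\beta K_1/I)} .
$$

See Appendix A for the proof. Part 2 explains the mechanism: the gain is measured at scale $\rho$, and the cost of the guess at scale $\rho^2$. Repeated squaring makes the cost negligible within $O(\log\log K_1)$ steps, so the gain must dominate at one of them.

The theorem does not say that the network is close to the posterior. It says that the network removes a $1/G$ share of the expected divergence between posterior and prior, up to one nat.

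### 3.4 The jointly optimized design

**Corollary.** *Suppose Theorem 2 applies to every $\xi\in\Xi$, with $G\le\bar G$. If $(\hat\xi,\hat\phi)$ maximizes $I_{GL}$ to within one nat, then*

$$
I(\hat\xi)\ge\frac1{\bar G}\sup_{\xi\in\Xi}I(\xi)-2 .
$$

*The same holds for $I_{BA}$, and for $I_{ACE}$ with any $L$, over any family of networks containing the GL networks.*

Indeed, by (3) and Theorem 2, each of these objectives is at most $I(\hat\xi)$ at the chosen point, and its supremum is at least $\sup_\xi I(\xi)/\bar G-1$.

## 4 EXAMPLES AND LIMITS

Throughout this section the noise is additive and standard Gaussian.

### 4.1 Polynomial simulators

Phase retrieval, low-rank matrix and tensor models, and polynomial chaos surrogates all have polynomial forward maps. At fixed degree with $K_1\le\mathrm{poly}(n)$, we get $G=\mathrm{polylog}(n)$ for every choice of measurements. When $K_1=O(I)$, part 4 gives a constant share in every dimension.

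### 4.2 Sums of smooth units

Let $f(\theta)=\sum_jv_j\tanh\langle\omega_j,\theta\rangle$ with $\|\omega_j\|\le\omega$ and $\sum_j\|v_j\|\le V$. Cauchy's estimate gives $|\tanh^{(s)}|\le2\,s!$, so $K_s\le4V^2(s\omega)^{2s}$. Suppose $1\le\omega,V\le\mathrm{poly}(n)$, and take $s=\lceil\sqrt{\log n}\rceil$. Then $G=\omega^2n^{o(1)}$, and the network queries $f$ at $n^{o(1)}$ points.

### 4.3 A hard family

A *query* returns the value and all derivatives of $f$ at one point. A *$T$-query sampler* takes $y$, makes at most $T$ adaptive queries, including any used in training, and outputs a sample from a density $q(\cdot|y)$. Its computation is otherwise unrestricted.

**Theorem 3.** *Fix $s\ge1$. For all sufficiently large $\tau$, there is a random $C^\infty$ map $f$ with $n,m=O(\tau^8)$ that always satisfies $K_j(f)=O_s(\tau^{2j+2})$ for $j\le s$, and has the following properties for every $T\ge1$.*

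1. *With probability at least $0.99$, its EIG is at least $\tau^2/2000$.*
2. *Every $T$-query sampler has*
$$
\mathbb E_f\,I_{BA}\le\log(T+1)+\tfrac12\log(1+16\tau^2).
$$
3. *There is a random problem with two designs, both obeying these bounds on $K_j$, on which every $T$-query procedure fails as follows. With probability at least $0.48$, it selects a design of EIG $O(\log(T\tau))$ while the other has EIG at least $\tau^2/2000$.*

The proof is in Appendix B. Over models with $K_s\le K$, any method using $\mathrm{poly}(n,m,K)$ queries therefore loses a factor of order $K^{1/(s+1)}/\log K$, both in inference and in design. GL networks lose $K^{1/s}$ up to logarithms, with a constant number of queries.

## 5 CONCLUSIONS

For smooth simulators, variational experimental design has a worst-case guarantee that needs neither accurate inference nor exponentially many contrastive samples. An explicit network captures the EIG up to a factor set by the smoothness of the forward map, and no query-efficient method can improve that factor by much. The guarantee concerns near-global maximizers of the variational objective. Whether gradient ascent finds one depends on the design space and is not addressed here.

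## A GUESS-AND-LINEARIZE NETWORKS

### A.1 Two lemmas

**Lemma 1.** *Every matrix $M$ satisfies*

$$
\mathrm{tr}\big[M^\top M(\mathrm{Id}+M^\top M)^{-1}\big]\le2\Lambda(M)\le\|M\|^2 .
$$

*If $\lambda\ge1$ and $|\lambda_1|,\dots,|\lambda_k|\le\lambda$, then $\Lambda(\sum_j\lambda_jM_j)\le k\lambda^2\sum_j\Lambda(M_j)$.*

*Proof.* The first claim is $\frac t{1+t}\le\log(1+t)\le t$, applied to the eigenvalues of $M^\top M$.

For the second, Cauchy–Schwarz gives $(\sum\lambda_jM_j)^\top(\sum\lambda_jM_j)\preceq k\lambda^2\sum M_j^\top M_j$. On positive semidefinite matrices, $P\mapsto\log\det(\mathrm{Id}+P)$ is monotone and subadditive. Multiplying $P$ by $t\ge1$ multiplies its value by at most $t$. ∎

Let $x,v\sim\gamma$ be independent, and put $x_t=x\cos t+v\sin t$. For each $t$, the vectors $x_t$ and $\dot x_t$ are independent standard Gaussians.

**Lemma 2.** *Let $d\ge1$ and let $g$ be $(d+1)$-smooth. For some $b_d\le(d+2)^{O(1)}$, we have:*

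1. $\mathbb E\big\|g(v)-g(x)-\sum_jc_j\nabla g(x_{t_j})\dot x_{t_j}\big\|^2\le b_dK_{d+1}(g)$.
2. $\mathbb E_vD(\partial_vg)\le b_d\big(D(g)+K_{d+1}(g)\big)$.
3. *For $\rho=\sin\delta$ with $\delta\in[0,\pi/2]$,*
$$
\mathbb E\,\Lambda\big(\rho\nabla g(x_\delta)-\rho\nabla g(x)\big)\le b_d\big(D(\rho^2g)+K_{d+1}(g)\big).
$$

*Proof.* A trigonometric polynomial $\varphi$ of degree at most $d$ satisfies $\varphi(t)=\sum_j\ell_j(t)\varphi(t_j)$. Also $|\ell_j|\le1$, $|\ell_j'|\le d$ and $|c_j|\le\pi/2$. Consider

$$
\begin{aligned}
E_1&=g(v)-g(x)-\textstyle\sum_jc_j\nabla g(x_{t_j})\dot x_{t_j},\\
E_2&=\nabla\partial_vg(x)-\textstyle\sum_j\ell_j'(0)\nabla g(x_{t_j}),\\
E_3&=\nabla g(x_\delta)-\nabla g(x)-\textstyle\sum_j\big(\ell_j(\delta)-\ell_j(0)\big)\nabla g(x_{t_j}).
\end{aligned}
$$

These expressions are linear in $g$. They vanish when $g$ is a polynomial of degree at most $d$, because $\frac{d}{dt}g(x_t)=\nabla g(x_t)\dot x_t$ and $\nabla g(x_t)$ are then trigonometric polynomials of degree at most $d$.

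Let $g=\sum_kg_k$ be the Hermite expansion. By the previous paragraph, we may replace $g$ by $g_>=\sum_{k>d}g_k$ in each $E_i$. The standard identity

$$
K_i(g)=\sum_kk(k-1)\cdots(k-i+1)\,\mathbb E\|g_k\|^2
$$

shows that $K_i(g_>)\le K_{d+1}(g)$ for all $i\le d+1$.

Each $E_i$ is now a combination of at most $2d+3$ terms, with coefficients at most $2d$ in absolute value. Each term has second moment $K_0(g_>)$, $K_1(g_>)$ or $K_2(g_>)$. Hence

$$
\mathbb E\|E_i\|^2\le4d^2(2d+3)^2K_{d+1}(g),
$$

which proves part 1.

For part 2, apply Lemma 1 to $\nabla\partial_vg(x)=\sum_j\ell_j'(0)\nabla g(x_{t_j})+E_2$, using $\mathbb E\Lambda(\nabla g(x_{t_j}))=D(g)$ and $\Lambda(E_2)\le\frac12\|E_2\|^2$.

Part 3 is trivial for $\rho=0$. Otherwise apply Lemma 1 in the same way to

$$
\rho\nabla g(x_\delta)-\rho\nabla g(x)=\sum_j\frac{\ell_j(\delta)-\ell_j(0)}{\rho}\,\rho^2\nabla g(x_{t_j})+\rho E_3 .
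$$

The fractions are at most $d\delta/\sin\delta\le2d$ in absolute value. ∎

### A.2 Proof of Theorem 1

We use induction on $d$. For $d=0$ the rate is zero, and the Gaussian Poincaré inequality gives $\mathrm{Err}_0(g)=2\,\mathbb E\|g-\mathbb Eg\|^2\le2K_1(g)$.

Let $d\ge1$ and fix $j$. The vectors $x_j$ and $v_j$ are independent standard Gaussians, and $R_j$ depends only on $x_j$. Given $x_j$, the vector $v_j'$ is therefore centred Gaussian with covariance $R_j^2+(\mathrm{Id}-R_j^2)=\mathrm{Id}$. Thus **$v_j'$ is a standard Gaussian independent of $x_j$.**

Since $\mathrm{Id}-R_j^2\succeq\mathrm{Id}-R_j=(\mathrm{Id}+M_j^\top M_j)^{-1}$, we have

$$
\mathbb E\log\frac{\mathcal N(v_j';R_jv_j,\mathrm{Id}-R_j^2)}{\gamma(v_j')}=-\tfrac12\mathbb E\log\det(\mathrm{Id}-R_j^2)\le D(g). \tag{7}
$$

Given $x_j$, the difference $v_j-v_j'$ is centred with covariance $2(\mathrm{Id}-R_j)$. Lemma 1 then gives

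$$
\mathbb E\|M_j(v_j-v_j')\|^2=2\,\mathbb E\,\mathrm{tr}R_j\le4D(g). \tag{8}
$$

Given $v_j'$, the input $x_j$ of the recursive call has law $\gamma$, so the induction hypothesis applies to that call. Since $\mathbb E_vK_d(\partial_vg)=K_{d+1}(g)$, part 2 of Lemma 2 yields

$$
\mathbb E\big[\mathrm{Rate}_{d-1}(\partial_{v_j'}g)+\mathrm{Err}_{d-1}(\partial_{v_j'}g)\big]\le\alpha_{d-1}(b_d+1)\big(D(g)+K_{d+1}(g)\big). \tag{9}
$$

The total rate is the sum over $j$ of (7) and the recursive rates. For the error, write

$$
\begin{aligned}
g(w)-\mathrm{Dec}_d(g,u)={}&\Big[g(w)-g(u_0)-\sum_jc_jM_jv_j\Big]+\sum_jc_jM_j(v_j-v_j')\\
&+\sum_jc_j\Big[\partial_{v_j'}g(x_j)-\mathrm{Dec}_{d-1}\big(\partial_{v_j'}g,u^{(j)}\big)\Big].
\end{aligned}
$$

The three kinds of term are bounded in $L^2$ by part 1 of Lemma 2, by (8), and by (9). We combine them with the triangle inequality, which needs no independence between different $j$. This proves the claim with $\alpha_d\le(d+2)^{O(1)}\alpha_{d-1}$. ∎

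### A.3 Proof of Theorem 2

**Part 1.** Convexity of KL and (1) give $I\le2\beta K_0<\infty$. The extended variable $(a,b,w,u)$ influences $y$ only through $\theta$, so its mutual information with $y$ is $I$. Hence

$$
I-I_{GL}=\mathbb E\,\mathrm{KL}\big(p(a,b,w,u|y)\,\|\,\gamma(a)\gamma(b)\gamma(u)\mathcal N(w;\mu,S)\big).
$$

Applying data processing to the map (4) shows that this is at least $I-I_{BA}\ge0$.

At $\rho=0$ we have $M=0$, and $g_{a,b}$ is constant. Both logarithms in (6) then vanish, so $B\ge0$.

**Part 2.** Under the distribution in (6), put

$$
z=y-f(\theta),\qquad e=g_{a,b}(w)-\mathrm{Dec}_d(g_{a,b},u),\qquad A=S^{1/2}(w-M^\top z).
$$

Then $\mu=SM^\top(Mw+z+e)$. Since $\mathrm{Id}-SM^\top M=S$, we get $S^{-1/2}(w-\mu)=A-S^{1/2}M^\top e$. Therefore

$$
\log\frac{\mathcal N(w;\mu,S)}{\gamma(w)}=\Lambda(M)+\tfrac12\|w\|^2-\tfrac12\|A\|^2+\langle MS^{1/2}A,e\rangle-\tfrac12\|S^{1/2}M^\top e\|^2 .
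$$

By (1), given $(a,b,w)$, the noise $z$ has mean zero and covariance at most $\mathrm{Id}$. It follows that

$$
\mathbb E[AA^\top|a,b]\preceq S^{1/2}(\mathrm{Id}+M^\top M)S^{1/2}=\mathrm{Id}.
$$

So $\mathbb E\|A\|^2\le\mathbb E\|w\|^2$, and Lemma 1 gives $\mathbb E\|MS^{1/2}A\|^2\le\mathbb E\,\mathrm{tr}(MSM^\top)\le2\,\mathbb E\Lambda(M)$. We also have

$$
\|S^{1/2}M^\top e\|\le\|e\|,\qquad \langle MS^{1/2}A,e\rangle\ge-\tfrac14\|MS^{1/2}A\|^2-\|e\|^2 .
$$

Combining these estimates,

$$
I_{GL}\ge\tfrac12\mathbb E\Lambda(M)-\mathbb E_{a,b}\big[\mathrm{Rate}_d(g_{a,b})+\tfrac32\mathrm{Err}_d(g_{a,b})\big]. \tag{10}
$$

For any $\lambda\ge0$, the chain rule gives

$$
\mathbb E_aD(\lambda F_a)=D(\lambda\eta f),\qquad \mathbb E_aK_s(F_a)=\eta^{2s}K_s . \tag{11}
$$

In particular, $\mathbb E\Lambda(M)=D(\eta\rho f)$. Next,

$$
\nabla g_{a,b}(w)=\rho\nabla F_a\big(\sqrt{1-\rho^2}\,b+\rho w\big)-\rho\nabla F_a(b).
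$$

Applying part 3 of Lemma 2 to $F_a$ and using (11), we obtain

$$
\mathbb E_{a,b}D(g_{a,b})\le b_d\big(D(\eta\rho^2f)+\eta^{2s}K_s\big).
$$

Finally, $\mathbb E_{a,b}K_s(g_{a,b})=(\eta\rho)^{2s}K_s$, because $s\ge2$. Inserting Theorem 1 into (10) proves part 2 with $C_s=\frac32\alpha_d(b_d+1)$.

**Part 3.** We first show that $I\le I_{UB}$. Write $\theta=N^{-1/2}\sum_{i=1}^Nx^{(i)}$ with independent standard Gaussian summands. Independence and the chain rule give

$$
I=\sum_i\mathrm{MI}\big(x^{(i)};y\,\big|\,x^{(<i)}\big)\le\sum_i\mathrm{MI}\big(x^{(i)};y\,\big|\,x^{(\ne i)}\big)=N\,\mathrm{MI}(x;y|a),
$$

where on the right $\theta=\sqrt{1-\eta^2}\,a+\eta x$ and $\eta=N^{-1/2}$.

Draw $u\sim\mathrm{Enc}_d(F_a,x)$, independently of $y$ given $(a,x)$. Then

$$
\mathrm{MI}(x;y|a)\le\mathrm{MI}(x;u|a)+\mathrm{MI}(x;y|u,a).
$$

The first term is at most $\mathbb E_a\mathrm{Rate}_d(F_a)$, because the marginal law of $u$ minimizes the average divergence from $r_{F_a}(\cdot|x)$.

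For the second term, let $x'$ be a conditionally independent copy of $x$ given $(u,a)$. Convexity of KL and (1) bound it by

$$
\beta\,\mathbb E\|F_a(x)-F_a(x')\|^2=2\beta\,\mathbb E\big\|F_a(x)-\mathbb E[F_a(x)|u,a]\big\|^2\le2\beta\,\mathbb E_a\mathrm{Err}_d(F_a).
$$

Together with Theorem 1 and (11), this gives

$$
I\le I_{UB}\le2\beta N\alpha_d\big(D(\eta f)+\eta^{2s}K_s\big). \tag{12}
$$

It remains to choose $\rho$. Our value of $N$ ensures $\eta^{2s}K_s\le1$. Define

$$
\rho_k=2^{-2^k},\qquad h_k=D(\eta\rho_kf),\qquad \Gamma=2C_s+3 .
$$

Since $\rho_{k+1}=\rho_k^2$, part 2 gives $h_k\le2B+2C_s(h_{k+1}+1)$. Hence

$$
h_k+B+1\le\Gamma\,(h_{k+1}+B+1). \tag{13}
$$

Let $k$ be the least positive integer with $2^k\ge\log_2(2+K_1)$. Then $2^k\le2\log_2(2+K_1)$. By Lemma 1, $h_k\le\frac12\rho_k^2K_1\le1$ and $D(\eta f)\le4h_0$. Iterating (13) and substituting in (12),

$$
I_{UB}\le8\beta N\alpha_d(h_0+1)\le16\,\alpha_d\,\beta N\,\Gamma^k(1+B).
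$$

Now $N\le1+K_s^{1/s}$ and $\Gamma^k=(2^k)^{\log_2\Gamma}$. As $2\log_2(2+K_1)\ge2$, the claim follows with $\kappa_s=\log_2(16\alpha_d\Gamma)=O(s\log s)$.

**Part 4.** Here $K_s=0$ and $N=\eta=1$. Part 2 gives $h_k+B\le\Gamma(h_{k+1}+B)$. By (12), for every $k\ge0$,

$$
I\le8\beta\alpha_d\,\Gamma^k\big(B+\rho_k^2K_1\big).
$$

The constant $\Gamma_*=\sup_k\Gamma^k\rho_k$ is finite and depends only on $s$. Take the least $k\ge0$ with $8\beta\alpha_d\Gamma_*\rho_kK_1\le I/2$. Then $I\le16\beta\alpha_d\Gamma^kB$ and $2^k=O_s\big(\log(e+\beta K_1/I)\big)$, which proves the claim. ∎

## B THE HARD FAMILY

We prove Theorem 3 by assigning random codewords to exponentially many cells. The cells are cut out by distant half-spaces, in the spirit of Nazarov (2003), which keeps the derivatives of $f$ small. Throughout, $\tau$ is sufficiently large in terms of $s$.

### B.1 Construction

Let $\bar\Phi$ be the standard Gaussian tail function, $p=\bar\Phi(\tau)$ and $J=\lfloor1/(54p)\rfloor$. We use the standard estimates

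$$
e^{\tau^2/2}\le1/p\le3\tau e^{\tau^2/2},\qquad \bar\Phi\big(\tau+(c+o(1))/\tau\big)=(e^{-c}+o(1))\,p\quad\text{for fixed }c .
$$

Random sign vectors and a union bound provide:

- unit vectors $e_1,\dots,e_J\in\mathbb R^n$ with $|\langle e_j,e_k\rangle|\le\tau^{-3}$ for $j\ne k$, where $n=O(\tau^8)$;
- a codebook of $J^3$ vectors in $\mathbb R^m$ of norm $4\tau$ and pairwise distance at least $4\tau$, where $m=O(\tau^2)$.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Draw independent uniform codewords $\pi_1,\dots,\pi_J$, called *labels*, and set

$$
\zeta_j(\theta)=\tau\big(\langle e_j,\theta\rangle-\tau\big),\qquad \psi_j=\chi(\zeta_j)\prod_{k\ne j}\chi(-\zeta_k),\qquad f=\sum_j\psi_j\pi_j .
$$

The cells $\mathcal C_j=\{\zeta_j>0,\ \zeta_k<0\text{ for all }k\ne j\}$ are disjoint, and each has prior mass at most $p$. Outside $\mathcal C_j$, the function $\psi_j$ vanishes with all its derivatives. A query therefore reveals at most one label. Let $\mathcal C_0$ be the rest of $\mathbb R^n$, and give it an independent dummy label $\pi_0$.

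### B.2 Smoothness

Fix $k\le2s$ distinct indices and let $\epsilon=k\tau^{-3}$. The covariance matrix of the corresponding $\langle e_j,\theta\rangle$ has eigenvalues in $[1-\epsilon,1+\epsilon]$. Their joint density is thus at most $1+o(1)$ times that of $\mathcal N(0,(1+\epsilon)\mathrm{Id})$. Consequently,

$$
\mathbb P(\zeta_j>-1\text{ for all these }j)\le(1+o(1))\,\bar\Phi\!\left(\frac{\tau-1/\tau}{\sqrt{1+\epsilon}}\right)^{k}\le(3p)^k. \tag{14}
$$

Let $Z=\#\{j:\zeta_j>-1\}$. By (14), its factorial moments up to order $2s$ are at most one, so $\mathbb EZ^{2s}=O_s(1)$.

Where $\zeta_k\le-1$, the factor $\chi(-\zeta_k)$ equals one and has vanishing derivatives. The Leibniz rule therefore gives $\|\nabla^i\psi_j\|=O_s((\tau Z)^i)$ for $i\le s$. At most one $j$ contributes at any point, and $\|\pi_j\|=4\tau$. Hence $K_i(f)=O_s(\tau^{2i+2})$ for every choice of labels.

### B.3 Proof of Theorem 3

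**Part 1.** We have $\psi_j=1$ whenever $\zeta_j\ge1$ and all other $\zeta_k\le-1$. By (14), this has probability at least $p/3-9Jp^2\ge p/6$. So some $\psi_j$ equals one with probability at least $Jp/6\ge1/400$.

On that event, the codeword nearest to $y$ is $\pi_j$, except with probability at most $J^3e^{-2\tau^2}=o(1)$.

The labels are distinct with probability at least $1-1/J\ge0.99$. Fix such labels, and consider the event that $\theta$ lies in a cell $\mathcal C_j$, $j\ge1$, whose label is the codeword nearest to $y$. Its probability is at least $1/500$ under the joint law, and at most $p$ under the product of the marginals. Data processing gives

$$
I\ge\tfrac1{500}\log(1/p)-\log2\ge\tau^2/2000 .
$$

**Part 2.** Let $q_\pi(\cdot|y)$ be the output density of the sampler when the labels are $\pi$. Let $j(x)$ be the index of the cell containing $x$, and define

$$
\tilde q(x|y,c)=\mathbb E\big[q_\pi(x|y)\,\big|\,\pi_{j(x)}=c\big].
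$$

Fix an input $y$, and let $V_j$ be the event that a query or the output falls in $\mathcal C_j$. The run does not depend on $\pi_j$ before its first visit to $\mathcal C_j$, so $V_j$ is independent of $\pi_j$. At most $T+1$ of these events occur. Therefore

$$
\int\tilde q(x|y,c)\,dx\le\sum_{j=0}^J\mathbb P(V_j|\pi_j=c)=\sum_{j=0}^J\mathbb P(V_j)\le T+1 .
$$

Now consider the joint law of $(\pi,\theta,y)$, and let $c=\pi_{j(\theta)}$. Given $(\theta,c,y)$, the other labels remain independent and uniform. Jensen's inequality, followed by (2) for the normalization of $\tilde q$, gives

$$
\mathbb E_fI_{BA}\le\mathbb E\log\frac{\tilde q(\theta|y,c)}{\gamma(\theta)}\le\log(T+1)+\mathrm{MI}(\theta;y,c).
$$

The label $c$ is independent of $\theta$. Given $c$, the outcome is a standard Gaussian observation of $tc$, where $t\in[0,1]$ is a function of $\theta$. The capacity of the scalar Gaussian channel then gives $\mathrm{MI}(\theta;y,c)\le\frac12\log(1+16\tau^2)$.

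**Part 3.** Build a second map $f'$ on the same cells, independently of $f$. Draw a list of $50T^2$ independent uniform codewords, and let each cell take its label from an independent uniform position in the list. Conditioning on the position used by the cell of $\theta$ shows that the EIG of $f'$ is always at most

$$
\log(50T^2)+\tfrac12\log(1+16\tau^2).
$$

Present $f$ and $f'$ as two designs in random order. The probability that two distinct queried cells of $f'$ share a position is at most $\binom T2/(50T^2)\le0.01$. Until that happens, the answers can be coupled with those from two independent copies of $f$, which carry no information about the order.

The procedure therefore selects $f'$ with probability at least $0.49$. Combining this with part 1 completes the proof. ∎

## C FUTURE WORK

Three questions remain open. The first is the exact exponent at finite smoothness, which lies between $1/(s+1)$ and $1/s$. The second is whether polynomial models always admit a constant share. Our logarithmic loss arises because information in the guess is paid for but never reused. The third concerns iterated design, where the current prior is a non-Gaussian posterior and the rotation invariance behind Theorem 1 is unavailable.
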